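# A DIMENSION-FREE CHI-SQUARE INEQUALITY FOR EVERY ONE-DIMENSIONAL DIFFUSION, AND PENALIZED ESTIMATION OF THE DRIFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a one-dimensional diffusion driven by $W$, and let $\varphi$ be a finite or infinite sequence of functions. Put $M_t=\int_0^t\varphi(X_s)dW_s$ and $G_t=\int_0^t\varphi\varphi^*(X_s)ds$. We prove that for every $t$ and every $\lambda\ge0$, with probability at least $1-e^{-u}$,
$$M_t^*(\lambda+G_t)^{-1}M_t\le C_0\big(\operatorname{tr}G_t(\lambda+G_t)^{-1}+1+u\big),$$
where $C_0$ is a numerical constant. Up to this constant, it is the bound that would hold if $X$ were independent of $W$. The process may be ergodic, null recurrent or transient, and the coefficients and $\varphi$ need no regularity beyond local integrability. We deduce a non-asymptotic Wilks theorem of optimal order. We also obtain the oracle inequality of Gaussian model selection for least squares and kernel estimators of the drift, over arbitrary countable collections of models. The inequality fails for diffusions in the plane.

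**Mathematics Subject Classification.** 60E15, 60J55, 60J60, 62G05, 62M05.

**Keywords and phrases.** Diffusion process, self-normalized martingale, Wilks phenomenon, model selection, Ray–Knight theorems.

## 1. Introduction

We observe on $[0,t]$ one path of the scalar equation
$$dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s,\qquad X_0=x,\tag{1.1}$$
and wish to make inference on $b$. Given functions $\varphi=(\varphi_1,\dots,\varphi_D)$, put
$$M_t=\int_0^t\varphi(X_s)\,dW_s,\qquad G_t=\int_0^t\varphi\varphi^*(X_s)\,ds.\tag{1.2}$$
The statistic $M_t^*G_t^{-1}M_t$ governs both the error of least squares estimators and the likelihood ratio in linear drift models. If $X$ were independent of $W$, it would be a chi-square variable, smaller than $2D+3u$ with probability at least $1-e^{-u}$ (Laurent and Massart [14]). Gaussian model selection (Birgé and Massart [2]) rests on this bound. Because $D$ and $u$ are added, exponentially many models of each dimension can be compared at no cost in rate. For a diffusion, however, the design is a function of the noise.

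The usual remedy is to replace $G_t/t$ by its ergodic limit; see Dalalyan [7] and Comte *et al.* [6] for adaptive estimation under strong ergodicity conditions. Löcherbach, Loukianova and Loukianov [16] set out to weaken these conditions as far as possible. They proved an oracle inequality when $xb(x)\le-\gamma$ at infinity and $2\gamma>31\sup\sigma^2$. Their result requires a compact interval, localized bases, dimensions at most $t$ and a long enough observation time. Without ergodicity, pointwise estimation has been studied by Spokoiny [21], Delattre, Hoffmann and Kessler [10], Loukianova and Loukianov [17] and, in discrete time, Delattre and Gaïffas [9]. In parametric models the limit laws change with the regime of the process, see for instance Lejay and Pigato [15].

The general tool that needs no ergodicity is the method of mixtures (de la Peña, Klass and Lai [8], Abbasi-Yadkori *et al.* [1]; see Chugg and Ramdas [5] for recent developments). With probability at least $1-e^{-u}$, it gives
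$$M_t^*(\lambda+G_t)^{-1}M_t\le\log\det(I+G_t/\lambda)+2u.\tag{1.3}$$
This bound grows without limit with $G_t$ and is void for $\lambda=0$. For general martingales the defect is real: Chen, Qian, Rakhlin and Zhivotovskiy [4] show that no nontrivial scale-invariant bound exists once $D\ge2$. Uniform chi-square bounds can fail even for independent data, as Chardon, Pathak and Zhivotovskiy [3] show for logistic regression.

This paper has two purposes. The first is to prove that, for every scalar diffusion, the log-determinant in (1.3) can be replaced by the observed number of degrees of freedom $\operatorname{tr}G_t(\lambda+G_t)^{-1}$, at the price of a universal constant. This includes $\lambda=0$ and $D=\infty$. The second is to settle the question behind [16]: model selection for the drift, with a penalty proportional to the dimension, needs no recurrence at all and no structure on the models.

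We never show that $G_t$ is close to a deterministic matrix, which is false in general. Instead, the Ray–Knight theorems turn the problem into one about squared Bessel processes, and three arguments follow.

1. We weight the Gaussian mixture by a determinant, which cancels the one in (1.3). This weight is a polynomial in the local times with nonnegative coefficients, so it can be controlled by comparing Gaussian moments.
2. Near the extreme points of the path, $M_t$ has a bias that can accumulate over infinitely many scales. We show that a $D$-dimensional space can exploit only $O(D+u)$ of them, except with probability $e^{-u}$.
3. Excursion theory takes us from random times to the fixed time $t$.

Section 2 gives the framework, the estimators and the main results. Section 3 recalls the probabilistic tools and proves the inequality at certain random times. Section 4 contains the proofs of the main results. The lemma that counts scales (Lem. 3.3) is proved in the appendix.

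## 2. Framework, assumptions and main results

### 2.1. Assumptions on the diffusion

**Assumption 2.1.**

1. *$b$ and $\sigma$ are Borel functions on an open interval $J$, $\sigma^2>0$, and $(1+|b|)/\sigma^2$ is locally integrable on $J$.*
2. *The solution of (1.1) does not leave $J$ in finite time.*

The first item is the Engelbert–Schmidt condition, under which (1.1) has a weak solution, unique in law ([12], Sect. 5.5).

### 2.2. Dictionaries and degrees of freedom

A *dictionary* is a finite or infinite sequence $\varphi=(\varphi_i)$ of Borel functions such that $\sum_i\varphi_i^2/\sigma^2$ is locally integrable on $J$. By the occupation formula, (1.2) then defines a vector $M_t\in\ell^2$ and a nonnegative trace-class operator $G_t$.

For any such pair $(M,G)$ and $\lambda\ge0$, put
$$\chi_\lambda^2(M,G)=\sup_{\theta\in\ell^2}\big\{2\theta\cdot M-\theta\cdot G\theta-\lambda|\theta|^2\big\},\qquad \operatorname{df}_\lambda(G)=\sum_i\frac{g_i}{\lambda+g_i},$$
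where the $g_i$ are the nonzero eigenvalues of $G$. Thus $\chi_\lambda^2=M^*(\lambda+G)^{-1}M$ when the inverse exists, and $\operatorname{df}_0$ is the rank. In the order of quadratic forms, $\chi_\lambda$ decreases and $\operatorname{df}_\lambda$ increases with $G$.

### 2.3. Construction of the estimator

Fix a Borel weight $w\ge0$, a number $\lambda\ge0$, and a countable collection of sequences of functions $\{\varphi^m;\ m\in\mathcal M\}$. Model $m$ consists of the functions $\theta\cdot\varphi^m$, $\theta\in\ell^2$.

**Assumption 2.2.**

1. *$w\sigma^2\le\sigma_1^2$ for a constant $\sigma_1>0$, and $wb^2/\sigma^2$ is locally integrable.*
2. *Each $\sqrt w\,\varphi^m$ is a dictionary. If $\lambda=0$, only finitely many of its elements are nonzero on any given compact subset of $J$.*
3. *Numbers $x_m\ge0$ are given, with $\Sigma=\sum_me^{-x_m}<\infty$.*

Define the empirical norm and the contrast by
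$$\|h\|_t^2=\frac1t\int_0^t(h^2w)(X_s)\,ds,\qquad \gamma_t(h)=\|h\|_t^2-\frac2t\int_0^t(hw)(X_s)\,dX_s.$$
For $h=\theta\cdot\varphi^m$, the last integral means $\theta\cdot\int_0^t(\varphi^mw)(X_s)dX_s$. Put
$$\operatorname{crit}(m,\theta)=\gamma_t(\theta\cdot\varphi^m)+\lambda|\theta|^2/t+\operatorname{pen}(m).$$
The non-adaptive estimator is $\hat b_m=\hat\theta_m\cdot\varphi^m$, where $\hat\theta_m$ is the minimizer of $\operatorname{crit}(m,\cdot)$ of smallest norm. The adaptive estimator is $\hat b_{\hat m}$, where $\hat m$ minimizes $\operatorname{crit}(m,\hat\theta_m)$. We shall see that these minimizers exist almost surely.

The observed dimension and the observed bias of model $m$ are
$$\hat D_m=\operatorname{df}_\lambda(\Gamma_m),\qquad B_m=\inf_\theta\big\{\|\theta\cdot\varphi^m-b\|_t^2+\lambda|\theta|^2/t\big\},$$
where $\Gamma_m=\int_0^t(\varphi^m\varphi^{m*}w)(X_s)ds$.

### 2.4. Examples

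With $\lambda=0$, $w=1_K$ and spaces of finite dimensions $D_m$, we obtain the estimator of [16] without its truncation, and $\hat D_m\le D_m$. Any spaces are allowed, including the trigonometric ones excluded there.

With $w=\sigma^{-2}$ and $\sigma_1=1$, we obtain penalized maximum likelihood on the whole of $J$. A model may consist of all splines on an infinite grid, in which case only the visited cells count in $\hat D_m$.

With $\lambda=1$ we obtain kernel ridge estimators. The index $m$ then ranges over kernels and regularization levels.

### 2.5. Main results

**Theorem 2.3.** *There is a numerical constant $C_0$ with the following property. For every diffusion satisfying Assumption 2.1, every dictionary, and all $x\in J$, $t>0$, $\lambda\ge0$ and $u\ge0$,*
$$\mathbb P_x\Big(\chi_\lambda^2(M_t,G_t)>C_0\big(\operatorname{df}_\lambda(G_t)+1+u\big)\Big)\le e^{-u}.\tag{2.1}$$

Consider for instance a model $b=b_0+\theta\cdot\psi$, $\theta\in\mathbb R^D$, where $\varphi=\psi/\sigma$ is a dictionary. Under $\theta$, the log-likelihood ratio of $\theta+h$ is $h\cdot M_t-\frac12h\cdot G_th$. The Wilks statistic is therefore $\chi_0^2(M_t,G_t)$, and the maximum likelihood estimator satisfies
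$$(\hat\theta-\theta)\cdot G_t(\hat\theta-\theta)\le C_0(D+1+u)$$
with probability at least $1-e^{-u}$. This confidence ellipsoid is valid at any fixed horizon and in every regime.

The order $D+u$ cannot be improved, since in regular ergodic models the statistic converges to a chi-square law with $D$ degrees of freedom. We have not optimized $C_0$, and the value given by the proof is too large for numerical calibration.

The theorem is specific to dimension one.

**Proposition 2.4.** *For every $A>0$ there are a planar diffusion $dX=b(X)ds+dW$ with smooth bounded drift, and a smooth bounded function $f$, such that*
$$\mathbb P\Big(\Big(\int_0^1f(X_s)dW_s^1\Big)^2>A\int_0^1f^2(X_s)ds\Big)\ge\frac12.$$

We turn to the estimators.

**Theorem 2.5.** *Under Assumptions 2.1 and 2.2, for each $m$, $t>0$ and $u\ge0$, with probability at least $1-e^{-u}$,*
$$\|\hat b_m-b\|_t^2\le B_m+C_0\sigma_1^2\,\frac{\hat D_m+1+u}{t}.$$

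**Theorem 2.6.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $0<\varepsilon<1$, and let the penalty, which may be random, satisfy*
$$\operatorname{pen}(m)\ge\frac{4C_0\sigma_1^2}{\varepsilon}\,\frac{\hat D_m+x_m}{t}.$$
*Then for each $t>0$ and $u\ge0$, with probability at least $1-\Sigma^2e^{-u}$,*
$$(1-\varepsilon)\|\hat b_{\hat m}-b\|_t^2\le\inf_{m}\Big\{(1+\varepsilon)B_m+\frac32\operatorname{pen}(m)\Big\}+\frac{2C_0\sigma_1^2(1+u)}{\varepsilon t}.$$

In the setting of [16], take $\varepsilon=1/2$, $x_m=D_m$ and $\operatorname{pen}(m)=16C_0\sigma_1^2D_m/t$. Integration in $u$ gives
$$\mathbb E_x\|\hat b_{\hat m}-b\|_t^2\le3\,\mathbb E_x\inf_m\{B_m+\operatorname{pen}(m)\}+C(\Sigma)\sigma_1^2/t.$$
The recurrence condition of [16] and its lower bound on $t$ have disappeared. So have all its conditions on the spaces, except $\sum e^{-D_m}<\infty$. Moreover the infimum is inside the expectation. This matters without ergodicity, because the best model is then random.

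Here is a consequence for rates. Let $w=1_{[0,1]}$ and $\lambda=0$. Take the piecewise polynomials of degree at most $r$ on all partitions of $[0,1]$ into dyadic intervals. At most $4^{k-1}$ partitions have $k$ cells, so we may give them $x_m=2k$ and a penalty proportional to $\sigma_1^2k/t$.

Suppose that $b$ has norm $R$ in the Besov space $B^\alpha_{p,p}([0,1])$, with $1\le p\le2$ and $1/p-1/2<\alpha<r$. For every $k$, some model with $O(k)$ cells approximates $b$ in $L^2$ within $O(Rk^{-\alpha})$ (DeVore and Yu [11]). Let $\ell_t$ be the essential supremum on $[0,1]$ of the occupation density of $X$. Optimizing over $k$ gives, with probability at least $1-e^{-u}$,
$$t\,\|\hat b_{\hat m}-b\|_t^2\le C_{\alpha,p,r}\,\sigma_1^2\Big[(R^2\ell_t/\sigma_1^2)^{1/(2\alpha+1)}+1+u\Big].$$
This is the classical rate with $\ell_t$ as the sample size, and there is no logarithmic loss.

## 3. Probabilistic tools and auxiliary results

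From now on $C$ denotes numerical constants. We write $\chi=\chi_1$ and $\operatorname{df}=\operatorname{df}_1$, so that
$$\chi(M,G)=\sup_{\theta\ne0}\frac{|\theta\cdot M|}{(|\theta|^2+\theta\cdot G\theta)^{1/2}}.$$

Until the last step of Section 4.1 we work in a smooth setting. Let $\rho$ be a smooth function on $\mathbb R$, bounded above and below by positive constants. Let $Y$ be a Brownian motion $B$ time-changed by the inverse of $\int_0^\cdot\rho(B_s)ds$.

Denote by $L_s^y$ the semimartingale local times of $Y$, by $T_y$ its hitting times, and put $\tau_\ell^y=\inf\{s:L_s^y>\ell\}$. We omit the superscript when $y=0$.

Let $\varphi\in C_c^\infty(\mathbb R;\mathbb R^n)$. To a time segment $[s,s']$ we attach the pair
$$M=\int_s^{s'}\varphi(Y)\,dY,\qquad G=\int_s^{s'}\varphi\varphi^*(Y)\,d\langle Y\rangle.$$
If $L(y)$ is the local time accumulated at $y$ during the segment, Itô's formula gives
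$$M=\int_{Y_s}^{Y_{s'}}\varphi(y)\,dy-\frac12\int\varphi'(y)L(y)\,dy,\qquad G=\int\varphi\varphi^*(y)L(y)\,dy.\tag{3.1}$$
No constant will depend on $\rho$, $\varphi$ or $n$.

### 3.1. Probabilistic tools

Write BESQ($\delta$) for the squared Bessel process of dimension $\delta$. Integrals of $C^1$ functions against such a process are defined pathwise, by parts.

**Ray–Knight theorems** ([19], Chap. XI, Sect. 2). If $Y_0=x>0$, then $y\mapsto L^y_{T_0}$ is a BESQ(2) from $0$ on $[0,x]$, and continues as a BESQ(0). If $Y_0=0$, then $y\mapsto L_{\tau_\ell}^{y}$ and $y\mapsto L_{\tau_\ell}^{-y}$ are BESQ(0) processes from $\ell$.

**Cameron–Martin formula** ([19], Thm. XI.1.7, rewritten using the Wronskian). Let $\Lambda$ be a BESQ(2) from $0$, and put
$$H(g)=-\log\mathbb E\exp\Big(-\int g^2\Lambda\,dr\Big).$$
If $g$ is bounded and supported in $[0,1]$, then
$$H(g)=\log\psi'(1),\qquad\text{where }\psi''=2g^2\psi,\quad\psi(0)=0,\quad\psi'(0)=1.\tag{3.2}$$

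**Time reversal** (Pitman and Yor [18], Sect. 5). The absorption time $a$ of a BESQ(0) from $\ell$ has density $\ell(2a^2)^{-1}e^{-\ell/2a}$. Given $a$, the reversed path is a BESQ(4) bridge from $0$ to $\ell$.

A BESQ(4) process $\Lambda$ from $0$ has density $\ell(4a^2)^{-1}e^{-\ell/2a}$ at time $a$. Hence, if $L$ is a BESQ(0) whose initial value is exponential with mean 2,
$$\big(a,(L(a-r))_{r\le a}\big)\quad\text{has law}\quad e^{-\Lambda(a)/2}\,da\,\mathbb P(d\Lambda)\le da\,\mathbb P(d\Lambda).\tag{3.3}$$

**Excursions** (Kent [13]; Salminen, Vallois and Yor [20]). Let $\mathbf n$ be the excursion measure of $Y$ from $0$, let $\mathbf n_+=\lim_{x\downarrow0}\mathbb P_x/(2x)$ be its restriction to positive excursions, and let $\zeta$ be the lifetime. For $y>0$, let $(\mu_i,e_i)$, with $\mu_1<\mu_2<\cdots$, be the Dirichlet eigenpairs of $-\frac1{2\rho}\partial^2$ on $(0,y)$, normalized in $L^2(\rho)$. We use the following facts.

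* **(E1)** $U(s)=\mathbb E_0L_s$ is concave. Indeed $U'(s)$ is the symmetric transition density at $(0,0)$, which decreases in $s$.
* **(E2)** $\mathbf n_+(\zeta>s,T_y=\infty)=\sum_i\frac{e_i'(0)^2}{4\mu_i}e^{-\mu_is}$. Letting $y\to\infty$, and arguing likewise for negative excursions, we see that $s\mapsto\mathbf n(\zeta>s)$ is convex.
* **(E3)** $\mathbf n(T_y<\infty)=1/(2y)$. Given this event, $T_y$ is a sum of independent exponential variables with rates $\mu_i$. Its density is therefore log-concave and bounded by $\mu_1$.

### 3.2. Auxiliary results

**Definition 3.1.** A pair $(M,G)$ is *$(\kappa,N)$-bad* if $\operatorname{df}(G)\le\log N$ and $\chi^2(M,G)>\kappa\log N$. A family of random pairs is *tame* if there is $\kappa\ge1$ such that, for all $N\ge3$, each member is $(\kappa,N)$-bad with probability at most $\kappa/N$.

This notion has three elementary properties.

* **(T1)** If $(M_1+M_2,G_1+G_2)$ is $(4\kappa,N)$-bad, then one of the pairs $(M_i,G_i)$ is $(\kappa,N)$-bad. This follows from the triangle inequality and monotonicity in $G$. Sums of two tame families are thus tame, whatever their dependence.
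* **(T2)** In a tame family, the probability of being $(q\kappa,N)$-bad is at most $\kappa N^{-q}$ for every $q\ge1$. To see this, replace $N$ by $N^q$.
* **(T3)** A tame family satisfies (2.1) for $\lambda=1$, with a constant depending only on $\kappa$. Indeed, if $\chi^2>\kappa(\operatorname{df}+1+\log N)$, the pair is $(\kappa,Ne^j)$-bad for $j=\lceil\operatorname{df}\rceil$. Summing over $j$, this has probability at most $2\kappa/N$. Take $N=3\kappa e^u$.

The first lemma modifies the method of mixtures [1, 8].

**Lemma 3.2.** *Let $\Lambda$ be a BESQ(2) from $0$ and let $\varphi\in C^1([0,R];\mathbb R^n)$. Put*
$$V=\frac12\int_0^R\varphi\,(d\Lambda-2dr),\qquad G=\int_0^R\varphi\varphi^*\Lambda\,dr.$$
*Let $0\le\varepsilon\le1/4$. Suppose that $\beta\in\mathbb R^n$ and $c\ge0$ satisfy $\theta\cdot\beta\le\frac14H(\theta\cdot\varphi)+c$ for all $\theta\in\mathbb R^n$. Then*
$$\mathbb E\Big[\exp\Big(\tfrac14\chi^2(\varepsilon V+\beta,G)\Big)\,5^{-\operatorname{df}(G)}\Big]\le e^c.$$
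*In particular $\mathbb E[e^{\chi^2(V,G)/64}\,5^{-\operatorname{df}(G)}]\le1$, so the pairs $(V,G)$ form a tame family.*

*Proof.* Write $\Lambda=|Z|^2$, where $Z=Z_1+iZ_2$ is a planar Brownian motion. Then $V=\int\varphi\,(Z_1dZ_1+Z_2dZ_2)$.

*Step 1: the weighted mixture.* Let $\Pi(d\theta)=\pi^{-n}e^{-|\theta|^2}d\theta$ on $\mathbb C^n$. For any real pair $(M,G)$,
$$\int e^{\operatorname{Re}\theta\cdot M-\bar\theta\cdot G\theta}\,\Pi(d\theta)=\frac{e^{\chi^2(M,G)/4}}{\det(I+G)}.\tag{3.4}$$
For a function $l\ge0$, Fredholm's expansion reads
$$\Delta(l):=\det\Big(I+\int\varphi\varphi^*l\,dr\Big)=\sum_{k=0}^n\frac1{k!}\int\det\big(\varphi(r_i)\cdot\varphi(r_j)\big)_{i,j\le k}\prod_{j\le k}l(r_j)\,dr_j.\tag{3.5}$$
The Gram determinants in (3.5) are nonnegative.

Apply the inequality $5^{-p}\le1-\frac45p$, valid on $[0,1]$, to the eigenvalues of $G(I+G)^{-1}$. This gives $5^{-\operatorname{df}(G)}\le\Delta(\Lambda/5)/\Delta(\Lambda)$. By (3.4), the expectation in the lemma is at most
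$$\int e^{\operatorname{Re}\theta\cdot\beta}\;\mathbb E\Big[\Delta(\Lambda/5)\,e^{\varepsilon\operatorname{Re}\theta\cdot V-\int|\theta\cdot\varphi|^2\Lambda}\Big]\Pi(d\theta).\tag{3.6}$$

*Step 2: two Gaussian laws.* Fix $\theta$, and put $f=\theta\cdot\varphi$ and $f_1=\operatorname{Re}f$. Define probabilities
$$\mathbb P_1=c_1^{-1}e^{\varepsilon\operatorname{Re}\theta\cdot V-\int|f|^2\Lambda}\,\mathbb P,\qquad\mathbb P_2=c_2^{-1}e^{-\int|f|^2\Lambda}\,\mathbb P.$$
The first exponent is at most
$$\frac14\Big(4\varepsilon\operatorname{Re}\theta\cdot V-8\varepsilon^2\int f_1^2\Lambda\Big)-\frac34\int|f|^2\Lambda.$$
The term in parentheses is the logarithm of an exponential supermartingale. Hölder's inequality therefore gives
$$c_1\le c_2^{3/4}.\tag{3.7}$$

By Itô's formula, $\int f_1Z_1dZ_1$ is a constant plus a continuous quadratic form of the path. At a smooth path $\psi$ with $\psi(0)=0$, this form equals $\int f_1\psi\psi'$. Hence, under both $\mathbb P_1$ and $\mathbb P_2$, the processes $Z_1$ and $Z_2$ are independent, identically distributed, centered and Gaussian. Their squared Cameron–Martin norms are respectively
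$$\mathcal E_1(\psi)=\mathcal E_2(\psi)-2\varepsilon\int f_1\psi\psi',\qquad\mathcal E_2(\psi)=\int\big(\psi'^2+2|f|^2\psi^2\big).$$
Since $\psi'^2+2|f|^2\psi^2\ge2\sqrt2\,|f\psi\psi'|$, we have $\mathcal E_1\ge\frac45\mathcal E_2$. So the covariance under $\mathbb P_1$ is at most $\frac54$ times the covariance under $\mathbb P_2$, as a quadratic form.

*Step 3: comparison of moments.* For all $r_1,\dots,r_k$ we claim that
$$\mathbb E_1\prod_j|Z(r_j)|^2\le(5/4)^k\,\mathbb E_2\prod_j|Z(r_j)|^2\le5^k\,\mathbb E_2\prod_jZ_1(r_j)^2.\tag{3.8}$$

The first inequality is the classical monotonicity of the permanent, and can be seen as follows. Under $\mathbb P_2$, the vector $\sqrt{5/4}\,(Z(r_j))_j$ has the law of $Z'+Z''$. Here $Z'$ has the $\mathbb P_1$-law of $(Z(r_j))_j$, and $Z''$ is an independent Gaussian vector whose law is invariant under multiplication by $e^{i\alpha}$. This invariance gives $\mathbb E[\prod_j(Z_j'+Z_j'')\mid Z']=\prod_jZ_j'$, and Jensen's inequality applies.

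For the second inequality, rotation invariance gives
$$\mathbb E_2\prod_jZ_1(r_j)^2=\mathbb E_2\Big[\prod_j|Z(r_j)|^2\int_0^{2\pi}\prod_j\cos^2\big(\alpha+\arg Z(r_j)\big)\frac{d\alpha}{2\pi}\Big].$$
The mean of $\log\cos^2$ is $-\log4$, so the inner integral is at least $4^{-k}$ by Jensen's inequality. This proves (3.8).

*Step 4: conclusion.* By (3.5), (3.8) and the independence of $Z_1$ and $Z_2$,
$$\mathbb E_1\Delta(\Lambda/5)\le\mathbb E_2\Delta(Z_1^2)=c_2^{-1/2}\,\mathbb E\big[\Delta(Z_1^2)e^{-\int|f|^2Z_1^2}\big].$$
Moreover $c_2\le e^{-H(f_1)}$, so $e^{\operatorname{Re}\theta\cdot\beta}c_2^{1/4}\le e^c$. Together with (3.7), this bounds the integrand of (3.6) by
$$e^c\,\mathbb E\big[\Delta(Z_1^2)e^{-\int|\theta\cdot\varphi|^2Z_1^2}\big].$$
By (3.4) with $M=0$, its integral against $\Pi$ equals $e^c$. □

The next two lemmas deal with the end of the range of the path. The first is proved in the appendix.

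**Lemma 3.3.** *Let $\delta$ map the compact intervals of $\mathbb R$ to $\{0,\dots,n\}$ and be nondecreasing under inclusion. For $a\in[0,1)$ put $y_k=a-2^{-k}$. Let $\nu(a)$ be the number of $k\ge1$ such that*
$$\delta([y_{k+1},y_{k+2}])<\delta([y_k,y_{k+2}]).\tag{3.9}$$
*Then $\int_0^1(1+\frac1{320})^{\nu(a)}da\le2^n$.*

**Lemma 3.4.** *Let $F$ be a linear space of $C^1$ functions on $[l,l+h]$, of finite dimension $D$. Let $a$ be uniform on this interval, and let $\Lambda$ be an independent BESQ(2) from $0$. With probability at least $1-2e^{-u}$,*
$$\Big(\int_l^af\Big)^2\le C(D+1+u)\int_l^af^2(y)\Lambda(a-y)\,dy\qquad\text{for all }f\in F.$$

*Proof.* By scaling, take $[l,l+h]=[0,1]$. Extend the functions by zero outside this interval.

*Step 1: most scales satisfy a three-interval inequality.* Let $\phi$ be a basis of $F$ and put $A_y=\int_{-\infty}^y\phi\phi^*$. With $A^+$ denoting the pseudo-inverse,
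$$\operatorname{tr}A_z^+(A_z-A_y)=\lim_{\eta\downarrow0}\big[D-\operatorname{tr}(A_z+\eta)^{-1}(A_y+\eta)\big],\qquad y\le z.$$
This quantity lies in $[0,D]$ and increases with the interval $[y,z]$. Apply Lemma 3.3 to
$$\delta([y,z])=\big\lceil8\operatorname{tr}A_z^+(A_z-A_y)\big\rceil.$$
We get $\nu(a)\le C(D+u)$ with probability at least $1-e^{-u}$.

Fix $a$ with $\nu=\nu(a)<\infty$, and call $k$ exceptional if (3.9) holds. For any other $k$ we have $\operatorname{tr}A_{y_{k+2}}^+(A_{y_{k+1}}-A_{y_k})\le1/8$, and hence
$$A_{y_{k+1}}-A_{y_k}\le\tfrac18A_{y_{k+2}}.\tag{3.10}$$

Now fix $f\in F$. Put $g(r)=f(a-r)$ and $I_k=[2^{-k},2^{1-k}]$ for $k\ge1$, and define
$$\eta_k=2^{-k}\int_{I_k}g^2,\qquad\alpha_k=\int_{-\infty}^{y_k}f^2,\qquad\omega_k=2^{-k}\alpha_k=\sum_{i\le k}2^{i-k}\eta_i.$$
We shall prove that
$$\int_0^1|g|\le3H(g)+16(\nu+1).\tag{3.11}$$

*Step 2: scales with $\omega_k\le1$.* If $\alpha_{k+1}\le\frac32\alpha_k$, then $\omega_{k+1}\le\frac34\omega_k$. If $\alpha_{k+1}>\frac32\alpha_k$ and $k$ is not exceptional, then (3.10) gives $\alpha_{k+2}>\frac83\alpha_{k+1}$, that is, $\omega_{k+2}>\frac43\omega_{k+1}$. So growth, once started, persists up to the next exceptional index.

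Cut the positive integers after each exceptional index. Each of the $\nu+1$ blocks splits into at most two runs. Along the first run $\omega_k$ decreases by a factor of at least $4/3$ at each step, and along the second it increases by such a factor. Since $\int_{I_k}|g|\le\sqrt{\eta_k}\le\sqrt{\omega_k}$, we obtain
$$\sum_{k:\,\omega_k\le1}\int_{I_k}|g|\le\frac{2(\nu+1)}{1-\sqrt{3/4}}\le16(\nu+1).$$

*Step 3: scales with $\omega_k>1$.* Let $O$ be the union of the corresponding $I_k$. Let $\psi$ be as in (3.2) and write $H=H(g)$.

With $r=2^{-k}$, convexity gives $\psi\ge\frac r2\psi'(r/2)$ on $I_k$. Therefore $\psi'(2r)\ge(1+\eta_k)\psi'(r/2)$, and so $\sum_k\log(1+\eta_k)\le2H$. We also have $\sum_{j\ge0}\min(1,2^{-j}\eta)\le2\log_2(1+\eta)$ for every $\eta\ge0$. Consequently
$$\int_O\frac{dr}r\le\log2\sum_k\min(1,\omega_k)\le2\sum_i\log(1+\eta_i)\le4H.$$

Next, by the arithmetic–geometric mean inequality,
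$$2\sqrt2\,|g|\le2g^2\frac\psi{\psi'}+\Big(\frac{\psi'}\psi-\frac1r\Big)+\frac1r.$$
The first term has integral $H$ on $[0,1]$. The second is nonnegative by convexity, and has integral $\log\psi(1)\le H$. Thus $2\sqrt2\int_O|g|\le6H$, and (3.11) follows.

*Step 4.* Conditionally on $a$, apply Lemma 3.2 with $R=a$, $\varepsilon=0$, $\varphi(r)=s\,\phi(a-r)$ and $\beta=\frac1{12}\int_0^a\varphi$, where $s>0$. By (3.11) we may take $c=\frac43(\nu+1)$. Let $s\to\infty$. Since $\operatorname{df}\le D$, monotone convergence gives
$$\mathbb E\big[e^{Q/576}\mid a\big]\le5^De^{4(\nu+1)/3},\qquad Q=\sup_{f\in F}\Big\{2\int_0^af-\int_0^af^2(y)\Lambda(a-y)dy\Big\}.$$
Markov's inequality and the bound on $\nu$ from Step 1 conclude the proof. □

**Proposition 3.5.** *Let $L$ be a BESQ(0) with an exponentially distributed initial value. The pairs*
$$M=\frac12\int_0^\infty\varphi\,dL,\qquad G=\int_0^\infty\varphi\varphi^*L\,dy$$
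*form a tame family.*

*Proof.* By scaling, let $L(0)$ have mean 2. The absorption time $a$ then exceeds $N$ with probability $1/(1+N)$.

By (3.3) we may work under the measure $1_{\{a\le N\}}da\,\mathbb P(d\Lambda)$, with $L(y)=\Lambda(a-y)$. Here $\Lambda=\Lambda_1+\Lambda_2$ is a sum of two independent BESQ(2) processes from $0$. We are allowed to discard sets of values of $a$ of length $C/N$, and events whose probability for each fixed $a$ is at most $C/N^2$. Assuming $\operatorname{df}(G)\le\log N$, we must show that $\chi^2(M,G)\le C\log N$.

Let $(V_i,G_i)$ be the pair of Lemma 3.2 built from $\Lambda_i$ and $\varphi(a-\cdot)$ on $[0,a]$. Then
$$M=-V_1-V_2-2\int_0^a\varphi,\qquad G=G_1+G_2.$$
We have $\operatorname{df}(G_i)\le\log N$. By Lemma 3.2, after discarding two events of probability at most $N^{-2}$,
$$\chi^2(V_i,G)\le\chi^2(V_i,G_i)\le256\log N.$$

It remains to treat $\int_0^a\varphi$. Put $h=N^{-5}$ and $l=h\lfloor a/h\rfloor$, and discard the values of $a$ with $a-l<N^{-7}$.

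*The integral over $[0,l]$.* For $r\ge r_0>0$, Itô's formula shows that $\Lambda(r)^{-1/2}\exp(\frac12\int_{r_0}^r\Lambda^{-1})$ is a supermartingale. By the Cauchy–Schwarz inequality,
$$\mathbb E\exp\Big(\frac14\int_{r_0}^N\frac{dr}{\Lambda}\Big)\le\big(\mathbb E\Lambda(r_0)^{-1/2}\;\mathbb E\Lambda(N)^{1/2}\big)^{1/2}\le(2N/r_0)^{1/4}.$$
Take $r_0=N^{-7}$. We may then assume that $\int_{r_0}^N\Lambda^{-1}\le16\log N$. The Cauchy–Schwarz inequality now gives
$$\Big(\int_0^l\theta\cdot\varphi\Big)^2\le16\log N\;\theta\cdot G\theta\qquad\text{for all }\theta.$$

*The integral over $[l,a]$.* Put $\eta=N^{-3}$. Apply the maximal inequalities to the supermartingale $1/\Lambda$ and to the submartingale $\Lambda$. Outside an event of probability $C/N^2$,
$$\inf_{r\ge1/N}\Lambda(r)\ge\eta,\qquad\sup_{r\le h}\Lambda(r)\le\eta.\tag{3.12}$$

Let $A_y=\int_0^{y\vee0}\varphi\varphi^*$, and define the deterministic point
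$$\bar a=\max\{y\le N:\operatorname{df}(\eta A_y)\le\log N\}.$$
By (3.12), $G\ge\eta A_{a-1/N}$, so $a\le\bar a+1/N$. Discarding an interval of length $1/N$, we may assume that $a\le\bar a$.

Let $E$ be the span of the eigenvectors of $\eta A_{\bar a}$ with eigenvalue at least 1. This space is deterministic, and $\dim E\le2\log N$. Put $\|\theta\|_*^2=\int_l^a(\theta\cdot\varphi)^2L$.

Apply Lemma 3.4 to $\Lambda_1\le\Lambda$ and $F=\{\theta'\cdot\varphi:\theta'\in E\}$, with $u=2\log N$, on each cell $[jh,(j+1)h]$. Outside a set of total measure $C/N$,
$$\Big|\int_l^a\theta'\cdot\varphi\Big|\le C\sqrt{\log N}\,\|\theta'\|_*\qquad\text{for all }\theta'\in E.$$

Decompose an arbitrary $\theta$ as $\theta'+\theta''\in E\oplus E^\perp$. Since $a\le\bar a$, we have $\int_l^a(\theta''\cdot\varphi)^2\le|\theta|^2/\eta$. As $h\le\eta$, this gives $|\int_l^a\theta''\cdot\varphi|\le|\theta|$. By (3.12), it also gives $\|\theta''\|_*\le|\theta|$. Therefore
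$$\Big|\int_l^a\theta\cdot\varphi\Big|\le|\theta|+C\sqrt{\log N}\,\big(\|\theta\|_*+|\theta|\big).$$
Since $\|\theta\|_*^2\le\theta\cdot G\theta$, we get $\chi^2(\int_l^a\varphi,G)\le C\log N$. The triangle inequality concludes the proof. □

**Proposition 3.6.** *For an arbitrary starting point $x$, the pairs attached to the following segments of $Y$ form a tame family:*

1. *$[0,T_z]$, for any $z$;*
2. *$[0,\tau_\xi^z]$, for any $z$;*
3. *$[0,\xi]$.*

*Here $\xi$ is an independent exponential variable with any mean.*

*Proof.* For the first item, translate and reflect so that $z=0<x$. By (3.1),
$$M=\frac12\int_0^x\varphi\,(dL-2dy)+\frac12\int_x^\infty\varphi\,dL.$$
The Ray–Knight theorem describes $L$, and $L(x)$ is exponential. Lemma 3.2, Proposition 3.5 and (T1) then apply.

For the second item, cut the segment at $T_z$. For the remaining piece, (3.1) gives
$$M=\frac12\int_0^\infty\varphi(z+y)\,d_yL(z+y)-\frac12\int_0^\infty\varphi(z-y)\,d_yL(z-y).$$
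Both terms are covered by Proposition 3.5.

For the third item, let $\xi$ have rate $q$. Put $\pi(z)=\mathbb P_x(T_z<\xi)$ and $g(z)=\mathbb E_zL_\xi^z$, so that $\mathbb E_xe^{-q\tau_\ell^z}=\pi(z)e^{-\ell/g(z)}$. By the occupation formula, for any path functional $\Phi\ge0$,
$$\mathbb E_x\Phi(Y_{[0,\xi]})=\int q\rho(z)\,dz\int_0^\infty\mathbb E_x\big[e^{-q\tau_\ell^z}\Phi(Y_{[0,\tau_\ell^z]})\big]d\ell.$$
Taking $\Phi=1$ shows that $\int q\rho\pi g=1$, and that the region $\ell>Ng(z)$ has mass $e^{-N}$. The region $\pi(z)<1/N$ has mass at most $2/N$, because $Y$ must first hit one of the two points where $\pi=1/N$.

By the second item and (T2), choose $\kappa$ so that the segments of that item are $(\kappa,N)$-bad with probability at most $p=\kappa N^{-3}$. The uniform density on $[0,h]$ is at most $e$ times the exponential density with mean $h$. Hence
$$\int_0^h\mathbb P_x\big([0,\tau_\ell^z]\text{ is }(\kappa,N)\text{-bad}\big)\,d\ell\le eph.\tag{3.13}$$
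Let $\Phi$ be the indicator of being $(\kappa,N)$-bad. The remaining region contributes at most
$$epN\int_{\pi\ge1/N}q\rho g\le epN^2\le C/N.\qquad\square$$

## 4. Proofs of the main results

### 4.1. Proof of Theorem 2.3

We first show that the segments $[0,t]$ of $Y$ form a tame family. We may take $Y_0=0$ and $N\ge200$.

By Proposition 3.6 and (T2), fix a numerical $\kappa$ such that each segment in that proposition is $(\kappa,N)$-bad with probability at most $p=\kappa N^{-8}$. We say *bad* for $(\kappa,N)$-bad, and *very bad* for $(4\kappa,N)$-bad. By (T1), wherever a very bad segment is cut, one of the two pieces is bad.

Inequality (3.13) holds with this $p$, and so does its analogue for the segments $[0,s]$. Every nonincreasing function $k\ge0$ is a mixture of indicators of intervals $[0,h]$. Therefore, for all $y$,
$$\int_0^\infty k(s)\,\mathbb P_y([0,s]\text{ is bad})\,ds\le ep\int_0^\infty k.\tag{4.1}$$

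As in [17], we use $v=U(t)=\mathbb E_0L_t$ as a deterministic scale for the local time. We may assume that $L_t\le Nv$, since this fails with probability at most $1/N$. For $h\le t$,
$$U(h)\ge\frac{hv}t,\qquad\mathbf n(\zeta>h)\le\frac1{U(h)},\qquad\mathbb P_0(L_h\le\ell)\le\frac\ell{U(h)}.\tag{4.2}$$
The first bound follows from (E1). The second holds because $L_h$ is at most the local time of the first excursion longer than $h$. The third follows by summing $\mathbb P_0(L_h>j\ell)\le\mathbb P_0(L_h>\ell)^j$ over $j\ge0$.

**Step 1: paths with a zero in $[t/2,t]$.** Let $T$ be the first zero after $t/2$. For $s\ge t/2$,
$$\mathbb P_0(T>s)=\int_0^{t/2}\mathbf n(\zeta>s-r)\,dU(r).$$
This function of $s$ is convex by (E2), so $\mathbb P_0(t-t/N<T\le t)\le2/N$.

On $\{T\le t-t/N\}$, the strong Markov property and (4.2) give $L_t-L_{t/2}>v/N^2$, except with probability $1/N$. If moreover $[0,t]$ is very bad, then
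$$\frac v{N^2}\le\int_0^{Nv}1_{\{[0,\tau_\ell]\text{ bad}\}}\,d\ell+\int_{t/2}^t1_{\{[s,t]\text{ bad}\}}\,dL_s.$$
The first term has mean at most $epNv$, by (3.13). The second has mean $\int_{t/2}^t\mathbb P_0([0,t-s]\text{ is bad})\,dU(s)$. Since $U'\le2v/t$ on $[t/2,t]$, this is at most $epv$, by (4.1).

By Markov's inequality, the probability that $T\le t$ and $[0,t]$ is very bad is at most $C/N$.

**Step 2: the last excursion is long.** For the other paths, the excursion in progress at time $t$ began before $t/2$. We treat the case where it is positive, the negative case being identical.

Put $y_0=v/N^2$. Let $\mathcal B_r$ be the set of positive excursions with $\zeta>r$ for which either $T_{y_0}>r$ or $[T_{y_0},r]$ is very bad. We claim that
$$\mathbf n_+(\mathcal B_r)\le\frac C{Nv}\qquad\text{for all }r\in[t/2,t].\tag{4.3}$$

First we check that $y_0$ is reached. Tanaka's formula gives $\mathbb E_0L_t^y\ge v-2|y|$. The occupation formula then gives $m_0:=\int_0^{y_0}\rho\le2t/v$.

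For $0<y<y_0$ we have $\mathbb E_y[T_0\wedge T_{y_0}]\le2ym_0$. Markov's inequality on two successive time intervals of length $t/4$ gives
$$\mathbb P_y(T_0\wedge T_{y_0}>t/2)\le64\,yy_0m_0^2/t^2.$$
Divide by $2y$ and let $y\downarrow0$ to obtain
$$\mathbf n_+(\zeta\wedge T_{y_0}>t/2)\le\frac{128\,y_0}{v^2}<\frac1{Nv}.$$

If $\mathbf n_+(\zeta>r)\le1/(Nv)$, then (4.3) is clear. Otherwise, there is $y>y_0$ such that
$$\mathbf n_+(\zeta\wedge T_y>r)=\frac1{Nv}.\tag{4.4}$$
Indeed, the left side is continuous in $y$: the path exceeds $y$ immediately after $T_y$, and $T_y$ has a density.

Let $q$ be the density in (E3) for this $y$. Let $s_0$ be a mode of $q$, and put $\Theta=q(s_0)(r-s_0)^+$. A log-concave density has an increasing hazard rate, so $\int_r^\infty q\le e^{-\Theta}$. Also $\mu_1r\ge\Theta$, since $q\le\mu_1$.

Split the event in (4.4) according to whether $T_y$ is finite. By (E2), (E3) and (4.2),
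$$\frac1{Nv}\le\frac{e^{-\Theta}}{2y_0}+e^{-\mu_1r/2}\,\mathbf n(\zeta>t/4)\le e^{-\Theta/2}\,\frac{N^2/2+4}{v}.$$
Hence $\Theta\le6\log N$. On $[0,r]$, the function $s\mapsto q(r-s)$ therefore has a nonincreasing majorant, namely $q((r-s)\wedge s_0)$, whose integral is at most $1+6\log N$.

For an excursion in $\mathcal B_r$, either $T_y>r$, or $[T_{y_0},T_y]$ is bad, or $[T_y,r]$ is bad. By (4.4), the Markov property under $\mathbf n$, and (4.1),
$$\mathbf n_+(\mathcal B_r)\le\frac1{Nv}+\frac p{2y_0}+\frac1{2y}\int_0^rq(r-s)\,\mathbb P_y([0,s]\text{ is bad})\,ds\le\frac1{Nv}+\frac{Cp\log N}{y_0}.$$
This proves (4.3).

Let $\vartheta$ be the time at which the last excursion reaches $y_0$. By the compensation formula, the paths considered in this step have $\vartheta\le t$ and $[\vartheta,t]$ not very bad, except on an event of probability
$$\int_0^{t/2}\mathbf n_+(\mathcal B_{t-s})\,dU(s)\le C/N.$$

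**Step 3: the segment $[0,\vartheta]$.** Let $\vartheta_\ell$ be the first visit to $y_0$ after $\tau_\ell$. Cutting at $\tau_\ell$ and using (3.13), we get
$$\int_0^{Nv}\mathbb P_0([0,\vartheta_\ell]\text{ is very bad})\,d\ell\le(e+1)pNv.\tag{4.5}$$

The local times of the excursions that reach $y_0$ form a Poisson process of rate $N^2/(2v)$. Put $\eta=v/N^6$. The expected number of its points in $[0,Nv]$ that lie within $\eta$ of $0$, or of the previous point, is at most $1/N$.

If there is no such point, then $\vartheta=\vartheta_\ell$ for all $\ell\in(L_t-\eta,L_t)\subset[0,Nv]$. By (4.5) and Markov's inequality, the probability that this happens with $[0,\vartheta]$ very bad is at most $(e+1)pN^7\le C/N$.

Steps 1–3 and (T1) show that $[0,t]$ is $(16\kappa,N)$-bad with probability at most $C/N$. By (T3), inequality (2.1) holds in the smooth setting for $\lambda=1$, with a numerical constant $C_0$.

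**Step 4: the general case.** Let $S$ be the scale function of $X$. By the Dambis–Dubins–Schwarz theorem, $S(X_s)=B_{\alpha_s}$ for a Brownian motion $B$, where $\alpha$ is the inverse of $\int_0^\cdot\rho(B_s)ds$. Moreover
$$M_t=\int_0^{\alpha_t}\tilde\varphi(B)\,dB,\qquad G_t=\int_0^{\alpha_t}\tilde\varphi\tilde\varphi^*(B)\,ds.$$
Here $\rho=(S'\sigma)^{-2}\circ S^{-1}$ and $\tilde\varphi=(\varphi/(S'\sigma))\circ S^{-1}$. Our assumptions say that $\rho$ is positive and locally integrable on $S(J)$, and that $|\tilde\varphi|$ is locally square integrable there.

Choose $\rho_j$ and $\varphi_j$ as in the smooth setting, converging to $\rho$ in $L^1_{\rm loc}(S(J))$ and to $\tilde\varphi$ in $L^2_{\rm loc}(S(J);\ell^2)$. Build the corresponding pairs from the same $B$.

Up to time $\alpha_{t+1}$, the path of $B$ stays in a compact subset of $S(J)$ and has bounded local times. On this time interval the clocks therefore converge uniformly to a strictly increasing limit, and their inverses at $t$ converge to $\alpha_t$. It follows that the pairs converge in probability to $(M_t,G_t)$, in $\ell^2$ and in trace norm. Since $\chi$ and $\operatorname{df}$ are continuous for these norms, (2.1) holds for $\lambda=1$.

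For $\lambda>0$, replace $\varphi$ by $\varphi/\sqrt\lambda$. Finally, $\chi_\lambda\uparrow\chi_0$ as $\lambda\downarrow0$, while $\operatorname{df}_\lambda\le\operatorname{df}_0$. This gives the case $\lambda=0$. □

### 4.2. Proofs of Theorems 2.5 and 2.6

Given Theorem 2.3, the argument is the usual one of model selection [2, 6]. Put
$$\xi_m=\int_0^t(\varphi^mw\sigma)(X_s)\,dW_s,\qquad R_m(\theta)=t\|\theta\cdot\varphi^m-b\|_t^2+\lambda|\theta|^2.$$
Then
$$t\operatorname{crit}(m,\theta)=R_m(\theta)-2\theta\cdot\xi_m+t\operatorname{pen}(m)-t\|b\|_t^2.$$

The dictionary $\varphi^mw\sigma/\sigma_1$ has $M_t=\xi_m/\sigma_1$ and $G_t\le\Gamma_m$. By Theorem 2.3 and monotonicity in $G$, with probability at least $1-e^{-u}$,
$$\chi_\lambda^2(\xi_m,\Gamma_m)\le C_0\sigma_1^2(\hat D_m+1+u).$$
In particular the left side is almost surely finite, so $\hat\theta_m$ exists.

The function $R_m$ is quadratic, with minimum $tB_m$ and quadratic part $\lambda+\Gamma_m$. Completing the square gives $R_m(\hat\theta_m)=tB_m+\chi_\lambda^2(\xi_m,\Gamma_m)$. This proves Theorem 2.5.

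Now concatenate the dictionaries of two models $m$ and $m'$. The weighted Gram operator of the concatenation has diagonal blocks $\Gamma_m$ and $\Gamma_{m'}$. Its $\operatorname{df}_\lambda$ is at most $\hat D_m+\hat D_{m'}$. For $\lambda>0$, this follows from Jensen's inequality for $g\mapsto g/(\lambda+g)$, in a basis of eigenvectors of the two blocks. The case $\lambda=0$ follows in the limit.

Apply Theorem 2.3 to each pair of models, with $u+x_m+x_{m'}$ in place of $u$. With probability at least $1-\Sigma^2e^{-u}$, for all $m,m',\theta,\theta'$,
$$(\theta'\cdot\xi_{m'}-\theta\cdot\xi_m)^2\le2C_0\sigma_1^2\big(\hat D_m+x_m+\hat D_{m'}+x_{m'}+1+u\big)\big(R_m(\theta)+R_{m'}(\theta')\big).$$
Using $2\sqrt{yz}\le\varepsilon y+z/\varepsilon$ and the condition on the penalty, we obtain
$$\begin{aligned}t\big[\operatorname{crit}(m',\theta')-\operatorname{crit}(m,\theta)\big]\ge{}&(1-\varepsilon)R_{m'}(\theta')+\tfrac t2\operatorname{pen}(m')\\&-(1+\varepsilon)R_m(\theta)-\tfrac{3t}2\operatorname{pen}(m)-2C_0\sigma_1^2(1+u)/\varepsilon.\end{aligned}$$

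Only finitely many $m'$ have a penalty below any given level. Hence $\hat m$ exists on this event, and so almost surely, since $u$ is arbitrary. For $(m',\theta')=(\hat m,\hat\theta_{\hat m})$ the left side is nonpositive. Taking the infimum over $(m,\theta)$ proves Theorem 2.6. □

### 4.3. Proof of Proposition 2.4

We use the second coordinate as a clock. Let $c(s)=\sqrt{A(\eta+s)}$ for $s\ge0$, extended smoothly to $\mathbb R$, and let $T=\inf\{s:W_s^1=c(s)\}$. By the law of the iterated logarithm, we can choose $\eta>0$ with $\mathbb P(T<1)>3/4$.

Let $\psi$ be smooth and nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[1,\infty)$. Starting from the origin, define
$$X_s^2=ns+W_s^2,\qquad dX_s^1=n\,\psi\big(X_s^1-c(X_s^2/n)\big)ds+dW_s^1,$$
and put $f_n(x_1,x_2)=1-\psi(x_1-c(x_2/n))$. As $n\to\infty$, $X_s^2/n\to s$ uniformly on $[0,1]$.

If $s<T$, then for large $n$ we have $X^1=W^1$ on $[0,s]$ and $f_n(X_s)=1$. If $s>T$, then $W^1-c$ takes positive values before time $s$. Since $X^1\ge W^1$,
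$$X_s^1\ge W_s^1+n\int_0^s\psi\big(W_r^1-c(X_r^2/n)\big)dr\longrightarrow\infty.$$

Thus $f_n(X_s)\to1_{\{s<T\}}$ boundedly, for $s\ne T$. The two integrals in the proposition converge in probability to $W^1_{T\wedge1}$ and $T\wedge1$. On $\{T<1\}$ we have $(W_T^1)^2>AT$, so the claim holds for large $n$. □

## A. Appendix

We prove Lemma 3.3. The proof combines the standard packing argument for porous sets with Khas'minskii's expansion, applied to each value of $\delta$ in turn.

For a dyadic interval $P\subset[0,1)$, let $\hat P$ be the closure of the union of $P$ and its left neighbour of the same length. Note that $P'\subset P$ implies $\hat P'\subset\hat P$.

For $1\le j\le n$, let $\mathcal P_j$ be the set of those $P$ such that $\delta(\hat P)=j$ and $\hat P$ contains a compact interval $I_P$ of length $|P|/4$ with $\delta(I_P)<j$. Let $I_P'$ be the middle half of $I_P$.

Suppose that $P,P'\in\mathcal P_j$ and that $I_P'$ meets $I_{P'}'$. If $|P'|\le|P|/32$, then $\hat P'\subset I_P$, so $\delta(\hat P')<j$, a contradiction. A non-dyadic point therefore belongs to $I_P'$ for at most five lengths $|P|$, and for at most two intervals $P$ of each length. Hence, for every dyadic interval $P_0$,
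$$\sum_{P\in\mathcal P_j,\ P\subset P_0}|P|=8\sum_{P\in\mathcal P_j,\ P\subset P_0}|I_P'|\le80\,|\hat P_0|=160\,|P_0|.\tag{A.1}$$

Let $a$ be uniform on $[0,1)$. Let $P_k$ be the dyadic interval of length $2^{-k}$ containing $a$, and let $\mathcal F_k=\sigma(P_k)$. Put $\epsilon_k^j=1_{\{P_k\in\mathcal P_j\}}$ and $\nu_j=\sum_{k\ge1}\epsilon_k^j$.

The interval $[y_k,y_{k+2}]$ lies in $\hat P_k$, and $[y_{k+1},y_{k+2}]$ has length $|P_k|/4$. So (3.9) implies that $P_k\in\mathcal P_j$ for $j=\delta(\hat P_k)$. Consequently $\nu\le\sum_j\nu_j$.

Inequality (A.1) says that $\mathbb E[\sum_{i\ge k}\epsilon_i^j\mid\mathcal F_k]\le160$, and the same bound then holds at stopping times. Let $k_j=\inf\{k\ge1:\delta(\hat P_k)\le j\}$. Since $\delta(\hat P_k)$ is nonincreasing in $k$, we have $k_n\le\dots\le k_0$, and $\nu_j$ counts only indices in $[k_j,k_{j-1})$. In particular, $\nu_j$ is $\mathcal F_{k_{j-1}}$-measurable.

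Expanding the product below and conditioning successively on its ordered indices, we get
$$\mathbb E\Big[\big(1+\tfrac1{320}\big)^{\nu_j}\,\Big|\,\mathcal F_{k_j}\Big]=\mathbb E\Big[\prod_{i\ge k_j}\big(1+\tfrac1{320}\epsilon_i^j\big)\,\Big|\,\mathcal F_{k_j}\Big]\le\sum_{r\ge0}\Big(\frac{160}{320}\Big)^r=2.$$
Conditioning in turn on $\mathcal F_{k_1},\mathcal F_{k_2},\dots,\mathcal F_{k_n}$ gives $\mathbb E(1+\frac1{320})^{\nu}\le2^n$. □
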